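\documentclass[final]{siamltex}

\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\mean}{\frac{1}{N}\sum_{i=1}^N}
\newtheorem{remark}{Remark}[section]

\title{The Switch Point Derivative for Dissipative Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aghaee and Hager showed that for smooth dynamics, the derivative of the
objective with respect to a switch point is the jump in the Hamiltonian.
This formula is extended to locally Lipschitz objectives and dissipative
dynamics. Each mode is a multiple of the identity minus a maximal monotone
operator that depends measurably on time. The modes share a closed convex
domain, which may move with bounded speed, and their least-norm velocities
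grow at most linearly. Neither continuity nor piecewise smoothness of the
dynamics is assumed. For every initial state and almost every choice of the
switch points, one costate yields all the derivatives. The incoming
Hamiltonian is formed with the left velocity of the state, and the outgoing
Hamiltonian with the least-norm velocity. For autonomous or single-valued
modes, this is exactly the original formula. The costate is a cluster point of
averages of costates for explicit smooth systems, and it solves the classical
costate equation wherever the dynamics are smooth. Examples show that it can
have unbounded variation on every subinterval of an arc, that neither the
averaging nor the exceptional null set can be removed, and that the one-sided
Lipschitz bound cannot be relaxed to a modulus $\omega$ with
$\omega(h)/h\to\infty$ as $h\to0$.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
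\markboth{SWITCH POINT DERIVATIVE}{DISSIPATIVE DYNAMICS}

\section{Introduction}
Suppose that the solution of a control problem consists of finitely many arcs,
with a known feedback law on each arc. After the feedback laws are substituted
into the dynamics, the problem becomes
\begin{equation}\label{CP}
\min C(\m{x}(T)) \quad\mbox{subject to}\quad
\dot{\m{x}}(t)=\m{f}_j(\m{x}(t),t) \mbox{ on } (s_j,s_{j+1}),\quad
\m{x}(0)=\m{x}_0,
\end{equation}
where $\m{x}:[0,T]\to\mathbb{R}^n$, $0\le j\le k$, and
$0=s_0<s_1<\ldots<s_{k+1}=T$. The unknown is the vector
$\m{s}=(s_1,\ldots,s_k)$ of switch points, and $C(\m{s})$ denotes the
associated objective value. The Switch Point Algorithm of Aghaee and Hager
\cite{AH} minimizes $C(\m{s})$ by a gradient method. It rests on
\cite[Thm.~2.4]{AH}, which assumes that $C$ and the $\m{f}_j$ are continuously
differentiable near the trajectory, with state derivatives that are Lipschitz
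continuous in the state. The conclusion is that
\begin{equation}\label{jump}
\frac{\partial C}{\partial s_j}(\m{s})=
H_{j-1}(\m{x}(s_j),\m{p}(s_j),s_j)-H_j(\m{x}(s_j),\m{p}(s_j),s_j),
\end{equation}
where $H_j(\m{x},\m{p},t)=\m{p}\m{f}_j(\m{x},t)$, and the row vector $\m{p}$
solves
\begin{equation}\label{classical}
\dot{\m{p}}(t)=-\m{p}(t)\nabla_x\m{f}_j(\m{x}(t),t)
\mbox{ on }(s_j,s_{j+1}),\quad \m{p}(T)=\nabla C(\m{x}(T)).
\end{equation}

The proof in \cite{AH} has two ingredients. One is a linearization of the
dynamics. The other is the stability estimate
\begin{equation}\label{stable}
\|\m{y}(t)-\m{x}(t)\|\le e^{L(t-\sigma)}\|\m{y}(\sigma)-\m{x}(\sigma)\|,
\quad \sigma\le t,
\end{equation}
for two solutions of the same dynamics. Systems with dry friction, with a
stabilizing relay, or with a state confined by an obstacle often satisfy
(\ref{stable}), but cannot be linearized in the usual way. Their trajectories
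may stay in the discontinuity set of the dynamics for every choice of $\m{s}$.

This paper obtains the derivative formula for such systems. We replace the
differential equation in (\ref{CP}) by the inclusion
\begin{equation}\label{DI}
\dot{\m{x}}(t)\in\m{F}_j(\m{x}(t),t)\mbox{ on }(s_j,s_{j+1}),\quad
\m{x}(0)=\m{x}_0,
\end{equation}
where $L\m{I}-\m{F}_j(\cdot,t)$ is maximal monotone, and we let
$\m{f}_j(\m{x},t)$ be the element of $\m{F}_j(\m{x},t)$ of least norm. The
remaining assumptions, stated in Section~\ref{dynamics}, are measurability,
linear growth of $\m{f}_j$, and a common closed convex domain that moves with
bounded speed. An autonomous flow on a closed convex set has this form whenever
it satisfies (\ref{stable}) in the Euclidean norm and its speed grows at most
linearly (Remark~\ref{converse}).

The main result, Theorem~\ref{main}, states that for a locally Lipschitz
objective, for every initial state, and for almost every $s_j$,
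\begin{equation}\label{general}
\frac{\partial C}{\partial s_j}(\m{s})=
\m{p}(s_j)\dot{\m{x}}(s_j-)-H_j(\m{x}(s_j),\m{p}(s_j),s_j),
\end{equation}
where $\dot{\m{x}}(s_j-)$ is the left derivative. The other switch points can
be fixed arbitrarily. When $\m{F}_{j-1}$ is single-valued, or autonomous up to
a Lipschitz term, (\ref{general}) reduces to (\ref{jump}). The costate $\m{p}$
is the same for all $j$. It is obtained by averaging the costates of an
explicit sequence of smooth systems. It cannot in general be defined by an
equation like (\ref{classical}), even one with jumps or measure coefficients,
since it need not have bounded variation (Section~\ref{rough}).

Earlier results can be grouped by the regularity they require. For smooth
switched systems, formulas like (\ref{jump}) also appear in the work of
Egerstedt, Wardi, and Axelsson \cite{EWA}. Hager \cite{Hager} extends
(\ref{jump}) to boundary-value problems, and R\"uffler and Hante \cite{RH}
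treat semilinear evolution equations. In each case, the nonlinear terms are
continuously differentiable.

For Lipschitz dynamics, the variational inclusion of Clarke
\cite[Thm.~7.4.1]{Clarke} gives an outer estimate for the generalized Jacobian
of the flow. Pang and Stewart \cite{PS} and Khan and Barton \cite{KB} compute
directional and lexicographic derivatives when the dynamics possess such
derivatives. Marx and Pauwels \cite{MP} prove that the adjoint inclusion gives
the gradient at almost every parameter value when the dynamics are Lipschitz
and path differentiable.

For discontinuous dynamics, the closest result is due to Stewart and Anitescu
\cite{SA}. They consider a one-sided Lipschitz system that is smooth on either
side of a smooth surface, and they prove convergence of the derivatives of
smoothed problems. Sensitivities for piecewise smooth systems are also studied
in \cite{FESD,West}. These analyses use the geometry of the switching surfaces.
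For variational inequalities, Barbu \cite{Barbu} passes to the limit in the
costates of regularized problems to obtain necessary conditions at a minimizer.
To our knowledge, a derivative formula at nonoptimal switch points has not been
given for general maximal monotone dynamics.

Our proof borrows several ideas. Mollified Yosida approximations are used in
\cite{Barbu}, and the convergence arguments for the Yosida approximation follow
Brezis \cite{Brezis} and Crandall and Pazy \cite{CrP}. Turning weak convergence
into almost everywhere convergence of averages, by comparison with martingale
differences, is the method of Koml\'os \cite{Komlos}. We use a quantitative
form, so that one fixed sequence of parameters works along every curve. The
chain rules of Ambrosio and Dal~Maso \cite{AD} and of Maleva and Preiss
\cite{MaP} could be applied to the flow of (\ref{DI}). However, they do not
construct a costate from the dynamics, and the flow need not have a two-sided
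derivative in the direction of the outgoing velocity. Here this direction is
handled by starting each regularized arc at the exact state $\m{x}(s_j)$, where
the Yosida velocity converges to $\m{f}_j(\m{x}(s_j),s_j)$ even if $\m{f}_j$ is
discontinuous. Direct mollification does not have this property, and it can
give the wrong costate (Section~\ref{wrong}).

Section~\ref{dynamics} states the assumptions and analyzes the regularized
dynamics. Section~\ref{derivative} defines the costate and proves
(\ref{general}). Section~\ref{costate} relates the costate to
(\ref{classical}) and recovers the theorem of \cite{AH}. Derivatives with
respect to the initial state and the terminal time appear in
Section~\ref{free}, and Section~\ref{examples} contains the examples.

{\bf Notation and Terminology.}
As in \cite{AH}, $\m{s}$ is called valid when $0<s_1<\ldots<s_k<T$. The
Euclidean norm and the induced matrix norm are denoted $\|\cdot\|$, the inner
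product is $\langle\cdot,\cdot\rangle$, and $\C{B}_\rho(\m{c})$ is the closed
ball with center $\m{c}$ and radius $\rho$. Gradients and costates are rows.
Solutions of differential equations and inclusions are absolutely continuous
and satisfy them almost everywhere. A set-valued map $\m{A}$ is monotone if
$\langle\m{v}-\m{w},\g{\chi}-\g{\xi}\rangle\ge0$ whenever
$\m{v}\in\m{A}(\g{\chi})$ and $\m{w}\in\m{A}(\g{\xi})$, and it is maximal
monotone if it also has no proper monotone extension. We fix a smooth radial
function $\eta$ with integral one, which is positive on the open unit ball and
zero elsewhere, and we set
$\eta_\epsilon(\g{\xi})=\epsilon^{-n}\eta(\g{\xi}/\epsilon)$. The generic
constant $K$ may depend on the problem data, on a bound for the initial states,
and on the curve under consideration. It never depends on the regularization
parameters $\lambda$, $\mu$, $i$, or $N$.

\section{Dissipative Dynamics}
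\label{dynamics}
The following condition takes the place of the State Regularity condition of
\cite{AH}. It is assumed in Sections~\ref{dynamics}--\ref{free}.
\smallskip

{\bf Dissipativity.}
There exist $L\ge1$ and nonempty closed convex sets
$\C{D}(t)\subset\mathbb{R}^n$ such that for all $\sigma,t\in[0,T]$ and
$0\le j\le k$:
\begin{itemize}
\item[(D1)] $\dist(\g{\chi},\C{D}(t))\le L|t-\sigma|$ for all
$\g{\chi}\in\C{D}(\sigma)$.
\item[(D2)] $L\m{I}-\m{F}_j(\cdot,t)$ is maximal monotone with domain
$\C{D}(t)$, and the graph of $\m{F}_j$ is a Borel set.
\item[(D3)] The least-norm element of $\m{F}_j(\g{\chi},t)$ satisfies
$\|\m{f}_j(\g{\chi},t)\|\le L(1+\|\g{\chi}\|)$ for all $\g{\chi}\in\C{D}(t)$.
\end{itemize}
\smallskip

The monotonicity in (D2) is the one-sided Lipschitz bound
\begin{equation}\label{osl}
\langle\m{v}-\m{w},\g{\chi}-\g{\xi}\rangle\le L\|\g{\chi}-\g{\xi}\|^2
\quad\mbox{for }\m{v}\in\m{F}_j(\g{\chi},t),\ \m{w}\in\m{F}_j(\g{\xi},t).
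\end{equation}
We use three standard facts about operators on $\mathbb{R}^n$
\cite[Chap.~II]{Brezis}.
\begin{itemize}
\item[(M1)] A maximal monotone $\m{A}$ has a closed graph and convex values,
and $\m{I}+\mu\m{A}$ is onto for every $\mu>0$.
\item[(M2)] A continuous monotone function on $\mathbb{R}^n$ is maximal
monotone. So is the sum of two maximal monotone operators, if one of them has
domain $\mathbb{R}^n$.
\item[(M3)] A monotone operator has a maximal monotone extension whose domain
lies in the closed convex hull of the original domain.
\end{itemize}
For example, Dissipativity holds, with $L$ sufficiently large, for
\[
\m{F}_j(\g{\chi},t)=\m{b}_j(\g{\chi},t)-\partial\psi_j(\g{\chi})
-\C{N}_{\C{D}(t)}(\g{\chi}).
\]
Here $\m{b}_j$ is Borel, locally bounded, and Lipschitz in $\g{\chi}$ uniformly
in $t$, the function $\psi_j$ is convex and Lipschitz, and $\C{N}_{\C{D}(t)}$
is the normal cone to a set satisfying (D1). The three terms cover saturated
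feedback, dry friction, and the sweeping process.

\begin{remark}\label{converse}
For autonomous dynamics, Dissipativity follows from stability and a speed
bound. Suppose that a semiflow on a closed convex set $\C{D}$ satisfies
$(\ref{stable})$, and that its trajectories are locally Lipschitz with
$\|\dot{\m{x}}\|\le L(1+\|\m{x}\|)$. By $(\ref{stable})$, the pairs
$(\m{x}(t),L\m{x}(t)-\dot{\m{x}}(t))$, taken over all trajectories and all
times of differentiability, form a monotone graph. Its domain is dense in
$\C{D}$. Let $\m{A}$ be the extension given by {\rm(M3)}. The speed bound and
the closed graph property show that $\m{F}=L\m{I}-\m{A}$ has domain $\C{D}$ and
satisfies {\rm(D3)}. The given trajectories solve
$\dot{\m{x}}\in\m{F}(\m{x})$.
\end{remark}
\smallskip

In the rest of this section, one mode is fixed and its subscript is dropped.
Let $0<\lambda\le1/(2L)$. Since
$\m{I}-\lambda\m{F}=(1-\lambda L)\m{I}+\lambda(L\m{I}-\m{F})$, it follows from
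(M1) and (\ref{osl}) that the resolvent
$\m{J}^\lambda(\cdot,t)=(\m{I}-\lambda\m{F}(\cdot,t))^{-1}$ is a function from
$\mathbb{R}^n$ into $\C{D}(t)$ with Lipschitz constant
$(1-\lambda L)^{-1}\le2$. It is a Borel function because its graph is Borel.
The Yosida approximation
$\m{Y}^\lambda(\g{\chi},t)=(\m{J}^\lambda(\g{\chi},t)-\g{\chi})/\lambda$
satisfies
\begin{equation}\label{ygraph}
\m{Y}^\lambda(\g{\chi},t)\in
\m{F}(\g{\chi}+\lambda\m{Y}^\lambda(\g{\chi},t),t).
\end{equation}
The next three lemmas adapt classical arguments \cite{Brezis,CrP} to our
assumptions.
\smallskip

\begin{lemma}\label{yosida}
The function $\m{Y}^\lambda(\cdot,t)$ has Lipschitz constant $3/\lambda$, and
it satisfies $(\ref{osl})$ with $2L$ in place of $L$. For
$\g{\chi}\in\C{D}(t)$,
\[
\|\m{Y}^\lambda(\g{\chi},t)\|\le\frac{\|\m{f}(\g{\chi},t)\|}{1-\lambda L}
\quad\mbox{and}\quad
\lim_{\lambda\to0}\m{Y}^\lambda(\g{\chi},t)=\m{f}(\g{\chi},t).
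\]
\end{lemma}
\begin{proof}
The first two claims follow from the Lipschitz constant of $\m{J}^\lambda$,
since $((1-\lambda L)^{-1}-1)/\lambda\le2L$. The norm bound follows from the
identity $\g{\chi}=\m{J}^\lambda(\g{\chi}-\lambda\m{f}(\g{\chi},t),t)$. By
(\ref{ygraph}) and (M1), every cluster point of $\m{Y}^\lambda(\g{\chi},t)$ as
$\lambda\to0$ lies in $\m{F}(\g{\chi},t)$, and its norm is at most
$\|\m{f}(\g{\chi},t)\|$. A closed convex set has only one element of least
norm, so the cluster point is $\m{f}(\g{\chi},t)$.
\end{proof}
\smallskip

In particular, $\m{f}$ is a Borel function.
\smallskip

\begin{lemma}\label{flow}
For $\m{y}\in\C{D}(\sigma)$, the problem $\dot{\m{x}}\in\m{F}(\m{x},t)$,
$\m{x}(\sigma)=\m{y}$, has a unique solution on $[\sigma,T]$, and solutions
satisfy $(\ref{stable})$. If
$\dot{\m{x}}^\lambda=\m{Y}^\lambda(\m{x}^\lambda,t)$ and
$\m{x}^\lambda(\sigma)=\m{y}$, then
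\[
\|\dot{\m{x}}\|\le K,\quad \|\dot{\m{x}}^\lambda\|\le K,\quad
\|\m{x}^\lambda-\m{x}\|\le K\sqrt{\lambda}\quad\mbox{on }[\sigma,T],
\]
and $\dot{\m{x}}^\lambda\to\dot{\m{x}}$ in $L^2$ as $\lambda\to0$.
\end{lemma}
\begin{proof}
Uniqueness and (\ref{stable}) follow from (\ref{osl}) and Gronwall's
inequality. The solution $\m{x}^\lambda$ exists by Lemma~\ref{yosida}, and
variation of constants gives
\[
\m{x}^\lambda(t)=e^{-(t-\sigma)/\lambda}\m{y}+
\int_\sigma^t\lambda^{-1}e^{-(t-r)/\lambda}
\m{J}^\lambda(\m{x}^\lambda(r),r)\,dr.
\]
This is an average of points from the sets $\C{D}(r)$, and the corresponding
average of $t-r$ is at most $\lambda$. Since $\dist(\cdot,\C{D}(t))$ is convex,
(D1) implies that $\dist(\m{x}^\lambda(t),\C{D}(t))\le L\lambda$. Compare
$\m{x}^\lambda(t)$ with its projection onto $\C{D}(t)$. Lemma~\ref{yosida} and
(D3) give
\[
\|\m{Y}^\lambda(\m{x}^\lambda(t),t)\|\le
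3L+2L(1+\|\m{x}^\lambda(t)\|+L\lambda).
\]
By Gronwall's inequality, $\m{x}^\lambda$ and $\dot{\m{x}}^\lambda$ are bounded
by $K$.

Let $\m{e}=\m{x}^\lambda-\m{x}^\mu$, $\m{v}=\dot{\m{x}}^\lambda$, and
$\m{w}=\dot{\m{x}}^\mu$. By (\ref{osl}) and (\ref{ygraph}),
$\langle\m{v}-\m{w},\m{e}+\lambda\m{v}-\mu\m{w}\rangle\le
L\|\m{e}+\lambda\m{v}-\mu\m{w}\|^2$. Hence,
\begin{equation}\label{cauchy}
\frac12\frac{d}{dt}\|\m{e}\|^2\le2L\|\m{e}\|^2+2L\|\lambda\m{v}-\mu\m{w}\|^2
-\langle\m{v}-\m{w},\lambda\m{v}-\mu\m{w}\rangle,
\end{equation}
and $\|\m{e}\|^2\le K(\lambda+\mu)$. Thus $\m{x}^\lambda$ converges uniformly,
at the stated rate, to a function $\m{x}$ with $\|\dot{\m{x}}\|\le K$, and
$\dot{\m{x}}^\lambda\to\dot{\m{x}}$ weakly in $L^2$.

For every $t$, every $\g{\xi}\in\C{D}(t)$, and every
$\g{\zeta}\in\m{F}(\g{\xi},t)$, (\ref{osl}) and (\ref{ygraph}) imply that
\[
\limsup_{\lambda\to0}\,
\langle\m{Y}^\lambda(\m{x}^\lambda(t),t)-\g{\zeta},\m{x}(t)-\g{\xi}\rangle
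\le L\|\m{x}(t)-\g{\xi}\|^2.
\]
By Mazur's lemma, $\dot{\m{x}}$ is the almost everywhere limit of convex
combinations of the $\dot{\m{x}}^\lambda$ with parameters tending to zero. At a
point $t$ of convergence, the same inequality therefore holds for
$\dot{\m{x}}(t)$. Maximality gives $\dot{\m{x}}(t)\in\m{F}(\m{x}(t),t)$.

It follows that (\ref{cauchy}) also holds for $\mu=0$, with $\m{x}^0=\m{x}$.
Multiply it by $e^{-4Lt}$, integrate, and divide by $\lambda$ to obtain
\[
\int_\sigma^Te^{-4Lt}
\langle\dot{\m{x}}^\lambda-\dot{\m{x}},\dot{\m{x}}^\lambda\rangle\,dt
\le K\lambda.
\]
The integral of
$e^{-4Lt}\langle\dot{\m{x}}^\lambda-\dot{\m{x}},\dot{\m{x}}\rangle$ tends to
zero by weak convergence. Subtracting it proves the convergence in $L^2$.
\end{proof}
\smallskip

We write $\m{S}(t,\sigma,\m{y})=\m{x}(t)$ for the solution in
Lemma~\ref{flow}. It lies in $\C{D}(t)$ for every $t$, so (\ref{DI}) has a
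unique solution when $\m{x}_0\in\C{D}(0)$.

We say that $\m{F}$ has a {\it stationary set-valued part} if
$\m{F}(\g{\chi},t)=\m{G}(\g{\chi})+\m{b}(\g{\chi},t)$, where $\m{b}$ is a
locally bounded Borel function that is Lipschitz in $\g{\chi}$, uniformly in
$t$. Every autonomous mode has this form.
\smallskip

\begin{lemma}\label{lazy}
If $\m{F}$ is single-valued or has a stationary set-valued part, then every
solution satisfies $\dot{\m{x}}(t)=\m{f}(\m{x}(t),t)$ for almost every $t$.
\end{lemma}
\begin{proof}
Only the second case needs a proof. Set $\g{\beta}(r)=\m{b}(\m{x}(r),r)$. Let
$t$ be a Lebesgue point of $\g{\beta}$ at which $\dot{\m{x}}(t)$ exists and
lies in $\m{F}(\m{x}(t),t)$. For $\m{w}\in\m{G}(\m{x}(t))$ and almost every
$r>t$,
\[
\langle\dot{\m{x}}(r)-\g{\beta}(r)-\m{w},\m{x}(r)-\m{x}(t)\rangle
\le K\|\m{x}(r)-\m{x}(t)\|^2.
\]
Integrate over $[t,t+h]$, divide by $h^2/2$, and let $h\to0$. This yields
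$\|\dot{\m{x}}(t)\|^2\le\langle\g{\beta}(t)+\m{w},\dot{\m{x}}(t)\rangle$.
Hence, $\|\dot{\m{x}}(t)\|\le\|\g{\beta}(t)+\m{w}\|$ for all
$\m{w}\in\m{G}(\m{x}(t))$.
\end{proof}
\smallskip

We now introduce the smooth systems. For $i=1,2,\ldots$, define
\begin{equation}\label{smooth}
\lambda_i=L^{-1}2^{-2^i},\quad \epsilon_i=\lambda_i^3,\quad
\m{g}^i(\cdot,t)=\m{Y}^{\lambda_i}(\cdot,t)*\eta_{\epsilon_i},\quad
C_i=C*\eta_{\epsilon_i}.
\end{equation}
By Lemma~\ref{yosida},
\begin{equation}\label{gbounds}
\|\m{g}^i-\m{Y}^{\lambda_i}\|\le3\lambda_i^2,\quad
\|\nabla_x\m{g}^i\|\le3/\lambda_i,\quad
\langle\nabla_x\m{g}^i\,\m{v},\m{v}\rangle\le2L\|\m{v}\|^2,
\end{equation}
and $\nabla_x\m{g}^i(\cdot,t)$ has Lipschitz constant $K\lambda_i^{-4}$. Let
$\m{S}^i(t,\sigma,\m{y})$ be the flow of $\m{g}^i$, and let
$\g{\Phi}^i(t,\sigma,\m{y})$ be its Jacobian with respect to $\m{y}$. Both are
defined and continuous for all $\m{y}\in\mathbb{R}^n$ and $\sigma\le t$. Since
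$\g{\Phi}^i$ is the fundamental matrix of the linearized equation, the last
bound in (\ref{gbounds}) gives
\begin{equation}\label{phibound}
\|\g{\Phi}^i(t,\sigma,\m{y})\|\le e^{2L(t-\sigma)}.
\end{equation}

\begin{lemma}\label{estimates}
Let $\sigma\le\hat\sigma\le t$, $\m{y}\in\C{D}(\sigma)$, and
$\hat{\m{y}}\in\mathbb{R}^n$. With $\m{x}^\lambda$ as in
Lemma~{\rm\ref{flow}},
\begin{align}
\|\m{S}^i(t,\sigma,\m{y})-\m{S}(t,\sigma,\m{y})\|&\le K\sqrt{\lambda_i},
\label{rate}\\
\|\m{g}^i(\m{S}^i(t,\sigma,\m{y}),t)-
\m{Y}^{\lambda_i}(\m{x}^{\lambda_i}(t),t)\|&\le K\lambda_i,\label{speed}\\
\|\g{\Phi}^i(t,\sigma,\m{y})-\g{\Phi}^i(t,\hat\sigma,\hat{\m{y}})\|&\le
K\lambda_i^{-4}(\hat\sigma-\sigma+\|\m{y}-\hat{\m{y}}\|).\label{philip}
\end{align}
In particular, the speed of $\m{S}^i(\cdot,\sigma,\m{y})$ is at most $K$.
\end{lemma}
\begin{proof}
By (\ref{gbounds}), the distance $w(t)$ from $\m{S}^i(t,\sigma,\m{y})$ to
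$\m{x}^{\lambda_i}(t)$ satisfies $\dot w\le2Lw+3\lambda_i^2$. Hence,
$w\le K\lambda_i^2$. Now (\ref{rate}), (\ref{speed}), and the speed bound
follow from Lemmas~\ref{yosida} and \ref{flow}.

For (\ref{philip}), first let $\hat\sigma=\sigma$, with both starting points
arbitrary in $\mathbb{R}^n$. By (\ref{phibound}), the two trajectories stay
within $K\|\m{y}-\hat{\m{y}}\|$ of each other. The coefficients of the two
linearized equations thus differ by at most
$K\lambda_i^{-4}\|\m{y}-\hat{\m{y}}\|$. Variation of constants and
(\ref{phibound}) give (\ref{philip}). For $\sigma<\hat\sigma$, write
\[
\g{\Phi}^i(t,\sigma,\m{y})=
\g{\Phi}^i(t,\hat\sigma,\m{S}^i(\hat\sigma,\sigma,\m{y}))\,
\g{\Phi}^i(\hat\sigma,\sigma,\m{y}).
\]
Here $\|\m{S}^i(\hat\sigma,\sigma,\m{y})-\m{y}\|\le K(\hat\sigma-\sigma)$ and
$\|\g{\Phi}^i(\hat\sigma,\sigma,\m{y})-\m{I}\|\le
K(\hat\sigma-\sigma)/\lambda_i$. Applying the first case to the first factor
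completes the proof.
\end{proof}

\section{Objective Derivative}
\label{derivative}
From here on, $C:\mathbb{R}^n\to\mathbb{R}$ is locally Lipschitz and
$\m{x}_0\in\C{D}(0)$. A subscript $j$ on $\m{S}$, $\m{g}^i$, or $\g{\Phi}^i$
indicates the mode.
\smallskip

{\bf Costate.}
Let $\m{x}$ solve (\ref{DI}) for a valid $\m{s}$. A costate is any row vector
function $\m{p}$ on $[0,T]$ obtained in the following way. First, $\m{p}(T)$ is
a cluster point of
\[
\mean\nabla C_i(\m{x}(T))\quad\mbox{as }N\to\infty.
\]
Then for $j=k,k-1,\ldots,0$, solve on $[s_j,s_{j+1}]$ the smooth problems
\begin{equation}\label{sweep}
\begin{array}{ll}
\dot{\m{y}}^i(t)=\m{g}^i_j(\m{y}^i(t),t),&\m{y}^i(s_j)=\m{x}(s_j),\\[.04in]
\dot{\m{q}}^i(t)=-\m{q}^i(t)\nabla_x\m{g}^i_j(\m{y}^i(t),t),\quad&
\m{q}^i(s_{j+1})=\m{p}(s_{j+1}).
\end{array}
\end{equation}
On $[s_j,s_{j+1}]$, take $\m{p}$ to be a cluster point of $\mean\m{q}^i$ in the
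topology of pointwise convergence. This means that for each finite set of
times, some subsequence of the averages converges to $\m{p}$ at those times.
\smallskip

The $\m{q}^i$ are uniformly bounded by (\ref{phibound}), so Tychonoff's theorem
gives a costate for every valid $\m{s}$. Uniqueness is not needed, since the
results below hold for every costate.

Along a curve, (\ref{rate}) implies that the derivatives of the smooth flows
converge weakly. Two preliminary results turn this into almost everywhere
convergence of their averages.
\smallskip

\begin{lemma}\label{average}
Let $\m{u}_i$, $i\ge1$, be Lipschitz vector functions on a compact interval,
with $\m{u}_i'=\m{M}_i\m{w}_i$ almost everywhere. Suppose that the matrix
functions $\m{M}_i$ and the measurable vector functions $\m{w}_i$ are uniformly
bounded, that $\m{w}_i\to\m{w}$ almost everywhere, and that
\[
\|\m{u}_i(\theta)\|\le K\sqrt{\lambda_i},\qquad
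\|\m{M}_i(\theta)-\m{M}_i(\hat\theta)\|\le K\lambda_i^{-4}|\theta-\hat\theta|
\]
for all $\theta$ and $\hat\theta$. Then $\mean\m{M}_i\m{w}\to\m{0}$ almost
everywhere.
\end{lemma}
\begin{proof}
We can assume that the interval is $[0,1]$. Let $E_m$ replace a function by its
mean on each dyadic interval of length $2^{-m}$. For $i\ge2$, define
\[
a(i)=2^{i-2},\quad b(i)=2^{i+3},\quad
\m{d}_i=E_{b(i)}\m{u}_i'-E_{a(i)}\m{u}_i'.
\]
We first show that $\m{d}_i-\m{M}_i\m{w}\to\m{0}$ almost everywhere. A mean of
$\m{u}_i'$ is a difference quotient of $\m{u}_i$, so
\[
\|E_{a(i)}\m{u}_i'\|\le K2^{2^{i-2}-2^{i-1}}\to0.
\]
If $Q_i$ is the dyadic interval of length $2^{-b(i)}$ containing $\theta$, then
\begin{equation}\label{fine}
\|E_{b(i)}\m{u}_i'(\theta)-\m{M}_i(\theta)\m{w}(\theta)\|\le
K2^{2^{i+2}-2^{i+3}}+\frac{K}{|Q_i|}\int_{Q_i}\|\m{w}_i(r)-\m{w}(\theta)\|\,dr.
\end{equation}
Set $\delta_l=\sup_{i\ge l}\|\m{w}_i-\m{w}\|$. Almost every $\theta$ is a
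Lebesgue point of $\m{w}$ and of all the $\delta_l$, and satisfies
$\delta_l(\theta)\to0$. At such a point, the upper limit of the right side of
(\ref{fine}) is at most $K\delta_l(\theta)$ for every $l$, and hence is zero.

It remains to show that $\m{D}_N=\frac1N\sum_{i=2}^N\m{d}_i\to\m{0}$ almost
everywhere. If $l\ge i+5$, then $a(l)\ge b(i)$. On each dyadic interval of
length $2^{-a(l)}$, the function $\m{d}_i$ is then constant, while $\m{d}_l$
has mean zero. So $\m{d}_i$ and $\m{d}_l$ are orthogonal in $L^2$. Since the
$\m{d}_i$ are uniformly bounded, $\int_0^1\|\m{D}_N\|^2\,d\theta\le K/N$.
Therefore, $\sum_m\|\m{D}_{m^2}\|^2$ is integrable, and $\m{D}_{m^2}\to\m{0}$
almost everywhere. Finally, $\|\m{D}_N-\m{D}_{m^2}\|\le K/m$ when
$m^2\le N<(m+1)^2$.
\end{proof}
\smallskip

\begin{lemma}\label{chain}
Let $\m{y}$ be a Lipschitz curve in $\mathbb{R}^n$, defined on a compact
interval. Then for almost every $\theta$,
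\begin{equation}\label{chainC}
\frac{d}{d\theta}C(\m{y}(\theta))=
\lim_{N\to\infty}\mean\nabla C_i(\m{y}(\theta))\,\m{y}'(\theta).
\end{equation}
Next, fix a mode and a time $t$. Suppose that either $\sigma(\theta)$ is
constant or $\sigma(\theta)=\theta$, that $0\le\sigma(\theta)\le t$, and that
$\m{y}(\theta)\in\C{D}(\sigma(\theta))$. Then
$\m{X}(\theta)=\m{S}(t,\sigma(\theta),\m{y}(\theta))$ is Lipschitz, and for
almost every $\theta$,
\begin{equation}\label{chainS}
\m{X}'=\lim_{N\to\infty}\mean
\g{\Phi}^i(t,\sigma,\m{y})\,[\m{y}'-\sigma'\m{f}(\m{y},\sigma)].
\end{equation}
\end{lemma}
\begin{proof}
Let $\m{X}_i(\theta)=\m{S}^i(t,\sigma(\theta),\m{y}(\theta))$. By
(\ref{phibound}) and the speed bound in Lemma~\ref{estimates}, the $\m{X}_i$
have a common Lipschitz constant. By (\ref{rate}), $\m{X}$ is Lipschitz as
well. We claim that almost everywhere,
\begin{equation}\label{smoothchain}
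\m{X}_i'=\g{\Phi}^i(t,\sigma,\m{y})[\m{y}'-\sigma'\m{g}^i(\m{y},\sigma)].
\end{equation}
For constant $\sigma$, this is the ordinary chain rule. For
$\sigma(\theta)=\theta$, let $\theta$ be a Lebesgue point of
$r\mapsto\m{g}^i(\m{y}(r),r)$ at which $\m{y}$ and $\m{X}_i$ are
differentiable. Since $\m{g}^i$ is Lipschitz in the state, as $h\downarrow0$
with $i$ fixed,
\[
\m{y}_h:=\m{S}^i(\theta+h,\theta,\m{y}(\theta))=
\m{y}(\theta)+h\m{g}^i(\m{y}(\theta),\theta)+o(h).
\]
Moreover,
\[
\m{X}_i(\theta+h)-\m{X}_i(\theta)=
\m{S}^i(t,\theta+h,\m{y}(\theta+h))-\m{S}^i(t,\theta+h,\m{y}_h).
\]
Dividing by $h$ and using the continuity of $\g{\Phi}^i$ gives
(\ref{smoothchain}).

Now apply Lemma~\ref{average} with
\[
\m{u}_i=\m{X}_i-\m{X},\quad
\m{M}_i=\big[\,\g{\Phi}^i(t,\sigma,\m{y}),\;-\m{I}\,\big],\quad
\m{w}_i=\begin{bmatrix}\m{y}'-\sigma'\m{g}^i(\m{y},\sigma)\\ \m{X}'
\end{bmatrix}.
\]
The conditions on $\m{u}_i$ and $\m{M}_i$ are (\ref{rate}), (\ref{phibound}),
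and (\ref{philip}). Since $\m{y}\in\C{D}(\sigma)$, Lemma~\ref{yosida} and
(\ref{gbounds}) show that $\m{g}^i(\m{y},\sigma)$ is uniformly bounded and
converges to $\m{f}(\m{y},\sigma)$ at every $\theta$. This proves
(\ref{chainS}).

On bounded sets, $|C_i-C|\le K\lambda_i^3$, $\|\nabla C_i\|\le K$, and
$\nabla C_i$ has Lipschitz constant $K\lambda_i^{-3}$. Hence, (\ref{chainC})
follows from Lemma~\ref{average} with $u_i=(C_i-C)\circ\m{y}$,
$\m{M}_i=[\nabla C_i(\m{y}),\,-1]$, and
$\m{w}_i=(\m{y}',(C\circ\m{y})')$.
\end{proof}
\smallskip

\begin{theorem}\label{main}
Suppose that Dissipativity holds, that $\m{x}_0\in\C{D}(0)$, and that $C$ is
locally Lipschitz.
\begin{itemize}
\item[\rm(a)]
Fix $j\in\{1,\ldots,k\}$ and any valid choice of the switch points other than
$s_j$. For almost every $s_j\in(s_{j-1},s_{j+1})$, both
$\partial C/\partial s_j$ and $\dot{\m{x}}(s_j-)$ exist, and every costate
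satisfies
\[
\frac{\partial C}{\partial s_j}(\m{s})=
\m{p}(s_j)\big[\dot{\m{x}}(s_j-)-\m{f}_j(\m{x}(s_j),s_j)\big].
\]
\item[\rm(b)]
If, in addition, $\m{F}_{j-1}$ is single-valued or has a stationary set-valued
part, then for almost every $s_j$, every costate satisfies
\[
\frac{\partial C}{\partial s_j}(\m{s})=
H_{j-1}(\m{x}(s_j),\m{p}(s_j),s_j)-H_j(\m{x}(s_j),\m{p}(s_j),s_j).
\]
\item[\rm(c)]
The function $C(\m{s})$ is locally Lipschitz on the set of valid switch points.
At almost every valid $\m{s}$, it is differentiable, and every costate
satisfies the formula in {\rm(a)} for all $j$ and the formula in {\rm(b)} for
all $j$ to which {\rm(b)} applies.
\end{itemize}
\end{theorem}
\smallskip

\begin{remark}
The left velocity in {\rm(a)} is needed when a discontinuity moves. Take $n=1$,
$x_0=0$, $F_0(\chi,t)=-2\,\partial|\cdot|(\chi-t)$, $F_1=0$, and
$C(\chi)=\chi$. Then $x(t)=t$ on the first arc, and the objective value is
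$s_1$. Its derivative is $1$, while $f_0$ and $f_1$ both vanish at the switch
point.
\end{remark}
\smallskip

\begin{proof}
Write $\theta$ for $s_j$. The state at the switch point is
\[
\m{y}(\theta)=\m{S}_{j-1}(\theta,s_{j-1},\m{x}(s_{j-1}))\in\C{D}(\theta).
\]
This is a Lipschitz curve, and $\m{y}'(\theta)=\dot{\m{x}}(s_j-)$ wherever it
is differentiable. The states at the later switch points and at $T$ are
\[
\m{x}(s_{j+1})=\m{S}_j(s_{j+1},\theta,\m{y}(\theta)),\qquad
\m{x}(s_{l+1})=\m{S}_l(s_{l+1},s_l,\m{x}(s_l)),\quad j<l\le k.
\]
Define
\[
\m{z}_j=\m{y}'(\theta)-\m{f}_j(\m{y}(\theta),\theta),\qquad
\m{z}_l=\frac{d\m{x}(s_l)}{d\theta},\quad j<l\le k+1.
\]
Apply Lemma~\ref{chain} to arc $j$ with $\sigma(\theta)=\theta$, then to each
later arc in turn with constant $\sigma$, and finally to the objective. Each
application produces a Lipschitz curve to which the next one applies. It
follows that for almost every $\theta$, all the $\m{z}_l$ exist, and
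\begin{align}
\m{z}_{l+1}&=\lim_{N\to\infty}\mean
\g{\Phi}^i_l(s_{l+1},s_l,\m{x}(s_l))\,\m{z}_l,\quad j\le l\le k,\label{zl}\\
\frac{\partial C}{\partial s_j}(\m{s})&=
\lim_{N\to\infty}\mean\nabla C_i(\m{x}(T))\,\m{z}_{k+1}.\label{zT}
\end{align}

Fix such a $\theta$, and let $\m{p}$ be any costate. By (\ref{zT}),
$\partial C/\partial s_j=\m{p}(T)\m{z}_{k+1}$. On arc $l$, the solution of
(\ref{sweep}) satisfies
\[
\m{q}^i(s_l)=\m{p}(s_{l+1})\g{\Phi}^i_l(s_{l+1},s_l,\m{x}(s_l)).
\]
By (\ref{zl}), the averages of $\m{q}^i(s_l)\m{z}_l$ converge to
$\m{p}(s_{l+1})\m{z}_{l+1}$. Along a subsequence, they also converge to
$\m{p}(s_l)\m{z}_l$. These two numbers are therefore equal, and
\[
\frac{\partial C}{\partial s_j}(\m{s})=\m{p}(T)\m{z}_{k+1}
=\m{p}(s_k)\m{z}_k=\ldots=\m{p}(s_j)\m{z}_j.
\]
This proves (a). Under the assumption in (b), Lemma~\ref{lazy} gives
$\m{y}'(\theta)=\m{f}_{j-1}(\m{y}(\theta),\theta)$ for almost every $\theta$,
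which proves (b).

If one switch point is moved by $h$, then by the speed bound, the two states
differ by at most $K|h|$ at the later of the two switching times. By
(\ref{stable}), such a bound persists up to $T$. Hence, the state and
$C(\m{s})$ are locally Lipschitz in $\m{s}$, and $C(\m{s})$ is differentiable
almost everywhere by Rademacher's theorem. For each $j$, consider the set of
valid $\m{s}$ at which the $\m{z}_l$ exist, (\ref{zl}) and (\ref{zT}) hold,
and, if (b) applies, $\m{y}'=\m{f}_{j-1}$. This set is Borel, because the flows
and the $\g{\Phi}^i_l$ are continuous and the $\m{f}_l$ are Borel. Its
complement among the valid points meets every line parallel to the $s_j$ axis
in a null set. Fubini's theorem now gives (c).
\end{proof}

\section{Properties of the Costate}
\label{costate}
The next result holds at every valid $\m{s}$. Part (b) is local in time, so it
applies however irregular the dynamics are on the rest of the trajectory.
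\smallskip

\begin{theorem}\label{properties}
Under the assumptions of Theorem~{\rm\ref{main}}, let $\m{s}$ be valid and let
$\m{p}$ be a costate.
\begin{itemize}
\item[\rm(a)]
If $C$ is differentiable at $\m{x}(T)$, then $\m{p}(T)=\nabla C(\m{x}(T))$.
\item[\rm(b)]
Let $[\alpha,\beta]\subset[s_j,s_{j+1}]$ and $\rho>0$. Suppose that for
$t\in[\alpha,\beta]$, $\m{F}_j(\cdot,t)$ is single-valued and continuously
differentiable on $\C{B}_\rho(\m{x}(t))$, with a Jacobian that is bounded
uniformly in $t$. Then $\m{p}$ is a solution of
$\dot{\m{p}}=-\m{p}\nabla_x\m{f}_j(\m{x},t)$ on $[\alpha,\beta]$.
\item[\rm(c)]
If $\m{F}_j$ does not depend on $t$, then
$\m{p}(t)\m{f}_j(\m{x}(t))=\m{p}(s_j)\m{f}_j(\m{x}(s_j))$ for almost every
$t\in(s_j,s_{j+1})$.
\end{itemize}
\end{theorem}
\smallskip

\begin{proof}
(a) With $\g{\chi}=\m{x}(T)$,
\[
\nabla C_i(\g{\chi})-\nabla C(\g{\chi})=
\int[C(\g{\chi}-\g{\xi})-C(\g{\chi})+\nabla C(\g{\chi})\g{\xi}]\,
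\nabla\eta_{\epsilon_i}(\g{\xi})\,d\g{\xi}.
\]
The bracket is $o(\epsilon_i)$ on the support of $\eta_{\epsilon_i}$, and
$\int\|\nabla\eta_{\epsilon_i}\|\le K/\epsilon_i$. So the difference tends to
zero.

(b) Omit the subscript $j$. If $\|\g{\chi}-\m{y}^i(t)\|\le\epsilon_i$, then by
(\ref{rate}) and Lemma~\ref{yosida}, the point
$\g{\xi}=\m{J}^{\lambda_i}(\g{\chi},t)$ is within $K\sqrt{\lambda_i}$ of
$\m{x}(t)$. For large $i$ and $t\in[\alpha,\beta]$, the inverse function
theorem gives
\[
\nabla_x\m{Y}^{\lambda_i}(\g{\chi},t)=\nabla_x\m{f}(\g{\xi},t)
[\m{I}-\lambda_i\nabla_x\m{f}(\g{\xi},t)]^{-1}.
\]
Hence, $\nabla_x\m{g}^i(\m{y}^i(t),t)$ converges to
$\nabla_x\m{f}(\m{x}(t),t)$ boundedly on $[\alpha,\beta]$. The fundamental
matrices of these coefficients converge uniformly to the fundamental matrix
$\g{\Psi}$ of the limit. Since the $\m{q}^i$ are bounded,
$\m{q}^i(t)-\m{q}^i(\beta)\g{\Psi}(\beta,t)\to\m{0}$. Average over $i$, and
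pass to a subsequence that converges to $\m{p}$ at $t$ and at $\beta$. This
gives $\m{p}(t)=\m{p}(\beta)\g{\Psi}(\beta,t)$ for all $t\in[\alpha,\beta]$.

(c) Let $\m{x}^\lambda$ be the Yosida trajectory starting from $\m{x}(s_j)$,
and set $\m{v}^\lambda=\m{Y}^\lambda(\m{x}^\lambda)$. Comparing
$\m{x}^\lambda$ with its time shifts by means of Lemma~\ref{yosida}, we find
that $\|\m{v}^\lambda(t)\|\le e^{2L(t-r)}\|\m{v}^\lambda(r)\|$ for $r\le t$. By
the $L^2$ convergence in Lemma~\ref{flow}, for $0<h<t-s_j$,
\[
\limsup_{\lambda\to0}\|\m{v}^\lambda(t)\|\le
\frac{e^{2Lh}}{h}\int_{t-h}^t\|\dot{\m{x}}(r)\|\,dr.
\]
By Lemma~\ref{lazy}, for almost every $t$ the right side tends to
$\|\m{f}(\m{x}(t))\|$ as $h\to0$. By (\ref{ygraph}), every cluster point of
$\m{v}^\lambda(t)$ lies in $\m{F}(\m{x}(t))$. Thus
$\m{v}^\lambda(t)\to\m{f}(\m{x}(t))$ at these times, and (\ref{speed}) gives
$\m{g}^i(\m{y}^i(t))\to\m{f}(\m{x}(t))$. The same convergence holds at $t=s_j$
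by Lemma~\ref{yosida}. Since (\ref{sweep}) is autonomous,
$\m{q}^i\m{g}^i(\m{y}^i)$ is constant in time. Therefore,
\[
\m{q}^i(t)\m{f}(\m{x}(t))-\m{q}^i(s_j)\m{f}(\m{x}(s_j))\to0,
\]
and averaging as in (b) completes the proof.
\end{proof}
\smallskip

\begin{remark}
These results contain {\rm\cite[Thm.~2.4]{AH}}, with no exceptional set. Under
State Regularity, multiply each $\m{f}_j$ by a smooth cutoff function of
$\g{\chi}-\m{x}(t)$ that equals one near the origin, and extend it by zero
outside its tube. Cut off $C$ near $\m{x}(T)$ in the same way. Dissipativity
then holds with $\C{D}(t)=\mathbb{R}^n$, and the objective value is unchanged
near the given $\m{s}$. By Theorem~{\rm\ref{properties}}, the only costate is
the solution of $(\ref{classical})$, so the right side of $(\ref{jump})$ is
continuous near $\m{s}$. A Lipschitz function whose partial derivatives agree
almost everywhere with continuous functions is continuously differentiable.
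Hence, $(\ref{jump})$ holds throughout a neighborhood of $\m{s}$.
\end{remark}

\section{Initial State and Free Terminal Time}
\label{free}
When a singular control depends on the costate of the original control problem
(Case~2 of \cite{AH}), that costate is appended to the state, and its initial
value becomes an unknown. The terminal time may be unknown as well. The costate
of Section~\ref{derivative} gives these derivatives too.
\smallskip

\begin{theorem}\label{other}
Suppose that the assumptions of Theorem~{\rm\ref{main}} hold, and fix a valid
$\m{s}$.
\begin{itemize}
\item[\rm(a)]
If the initial state follows a Lipschitz curve $\m{x}_0(\theta)$ in $\C{D}(0)$,
then for almost every $\theta$, every costate satisfies
$dC/d\theta=\m{p}(0)\m{x}_0'(\theta)$.
\item[\rm(b)]
For almost every $\tau\in(s_k,T)$, every costate for the terminal time $\tau$
satisfies $dC(\m{x}(\tau))/d\tau=\m{p}(\tau)\dot{\m{x}}(\tau)$. If $\m{F}_k$ is
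single-valued or has a stationary set-valued part, then this equals
$H_k(\m{x}(\tau),\m{p}(\tau),\tau)$ for almost every $\tau$.
\end{itemize}
\end{theorem}
\smallskip

\begin{proof}
For (a), set $\m{z}_l=d\m{x}(s_l)/d\theta$ for $0\le l\le k+1$.
Lemma~\ref{chain}, with constant $\sigma$ on every arc, gives (\ref{zl}) for
$0\le l\le k$, and gives (\ref{zT}) with $dC/d\theta$ on the left. As in the
proof of Theorem~\ref{main}, $dC/d\theta=\m{p}(0)\m{z}_0$. For (b), apply
(\ref{chainC}) to the curve $\m{x}$, and then apply Lemma~\ref{lazy}.
\end{proof}

\section{Examples}
\label{examples}
Each example has one switch point $s$ and autonomous modes with domain
$\mathbb{R}^n$.

\subsection{The exceptional set and the one-sided bound}
\label{sharp}
Let $n=2$, $\m{x}_0=\m{0}$, $\m{F}_0=(1,0)\tr$,
$\m{F}_1(\g{\chi})=(0,\gamma(\chi_1))\tr$, and $C(\g{\chi})=\chi_2$. For any
continuous $\gamma$, the solution is unique and the objective value is
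$(T-s)\gamma(s)$. Dissipativity holds when $\gamma$ is Lipschitz. For any null
set of the line, there is a Lipschitz function that is differentiable at no
point of the set \cite{Zahorski}. Thus the exceptional set in
Theorem~\ref{main} can contain any given null subset of $(0,T)$.

Now let $\omega$ be nondecreasing, with $\omega(h)/h\to\infty$ as $h\to0$. For
an infinite set $\Lambda$ of positive integers, consider the function of Takagi
type
\begin{equation}\label{takagi}
\gamma(r)=\sum_{l\in\Lambda}\dist(r,2^{-l}\mathbb{Z}).
\end{equation}
On nested dyadic intervals shrinking to any point, its difference quotients are
the partial sums of a series with terms $\pm1$. Hence, $\gamma$ is nowhere
differentiable. Also, $|\gamma(r+h)-\gamma(r)|\le h(\nu(h)+1)$ for $h>0$, where
$\nu(h)$ counts the $l\in\Lambda$ with $2^{-l}>h$. If $\Lambda$ is sparse
enough, this bound is at most $\omega(h)$ for all small $h$. For nearby points,
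(\ref{osl}) then holds with right side
$\|\g{\chi}-\g{\xi}\|\,\omega(\|\g{\chi}-\g{\xi}\|)$, yet the objective is
differentiable at no $s\in(0,T)$.

\subsection{Direct mollification}
\label{wrong}
Let $n=1$, $x_0=0$, $F_0=0$, and $C(\chi)=\chi$. Let $F_1(\chi)=2$ for
$\chi<0$, $F_1(0)=[1,2]$, and $F_1(\chi)=1$ for $\chi>0$. The objective value
is $T-s$, and the velocity jumps from $0$ to $1$ at $s$. Hence, (\ref{jump})
requires $p(s)=1$. Our construction gives this value, since $Y^\lambda_1=1$ on
$[-\lambda,\infty)$, and so $q^i\equiv1$.

Suppose instead that the smooth dynamics are $g=f_1*\eta_\epsilon$, with
trajectory $y$ and costate $q$. Then $g(y(s))=3/2$, $g(y(T))=1$ for small
$\epsilon$, and $q\,g(y)$ is constant. It follows that $q(s)=2/3$. For every
$s$, the limit of these costates gives $-2/3$ in (\ref{jump}), while the
derivative is $-1$.

\subsection{The need for averaging}
\label{needed}
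Choose a smooth $\psi\ge0$, not identically zero, with support in $[1/2,1]$,
and define
\[
\gamma(\chi_1,\chi_2)=\sum_{l\ge1}2^{-l}\psi(2^l\chi_2)\sin(2^l\chi_1).
\]
The terms have uniformly bounded gradients, and their supports have disjoint
interiors. So $\gamma$ is Lipschitz. Let $n=3$, $\m{x}_0=\m{0}$,
$\m{F}_0=(1,0,0)\tr$, $\m{F}_1=(0,0,\gamma)\tr$, and $C(\g{\chi})=\chi_3$. Take
$L$ to be a large power of two. Since $\gamma(s,0)=0$, the objective value is
zero for every $s$.

Here $\m{Y}_1^\lambda=\m{F}_1$, each $\epsilon_i$ is a power of two, and the
first two components of $\m{y}^i$ remain equal to $(s,0)$. The Hamiltonian jump
formed with $\m{q}^i$ in place of $\m{p}$ is therefore
\[
q_1^i(s)=(T-s)\,\partial_1(\gamma*\eta_{\epsilon_i})(s,0)
=(T-s)\varphi(s/\epsilon_i),
\]
where, by the symmetry of $\eta$ and the support of $\psi$,
\[
\varphi(\theta)=\sum_{r\ge0}c_r\cos(2^r\theta),\qquad
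c_r=\int\eta(\g{\xi})\psi(-2^r\xi_2)\cos(2^r\xi_1)\,d\g{\xi}.
\]
Since $c_0>0$ and $|c_r|\le K2^{-r}$, the periodic function $\varphi$ is
continuous and not constant. By Weyl's theorem \cite[Chap.~1, Thm.~4.1]{KN}, if
the $m_i$ are distinct integers, then $m_is$ is uniformly distributed modulo
$2\pi$ for almost every $s$. Take $m_i=1/\epsilon_i$. For almost every $s$, the
cluster points of the individual jumps fill an interval of positive length.
By (\ref{chainS}), their averages converge to the correct value zero.

\subsection{A costate of unbounded variation}
\label{rough}
Let $\vartheta$ be a small multiple of the function (\ref{takagi}). It is
nowhere differentiable, and we can arrange that $|\vartheta|\le1/2$ and
$|\vartheta(a)-\vartheta(b)|\le|a-b|^{1/2}$. On $[0,T]$, define a planar curve
by
\[
\g{\Gamma}(0)=\m{0},\qquad
\g{\Gamma}'(r)=(\cos\vartheta(r),\sin\vartheta(r))\tr.
\]
For $a<b$, we have $\|\g{\Gamma}(b)-\g{\Gamma}(a)\|\ge(b-a)/2$, and so
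\begin{align*}
\langle\g{\Gamma}'(b)-\g{\Gamma}'(a),\g{\Gamma}(b)-\g{\Gamma}(a)\rangle
&=\int_a^b[\cos(\vartheta(b)-\vartheta(r))-\cos(\vartheta(a)-\vartheta(r))]\,dr\\
&\le\int_a^b\frac{r-a}{2}\,dr\le\|\g{\Gamma}(b)-\g{\Gamma}(a)\|^2.
\end{align*}
Thus the pairs $(\g{\Gamma},\g{\Gamma}-\g{\Gamma}')$ form a monotone graph with
bounded range. Applying (M3) to its inverse gives a maximal monotone extension
$\m{A}$ with bounded range. The domain of $\m{A}$ is dense because
$\m{I}+\mu\m{A}$ is onto for all $\mu>0$, and it is closed because the graph is
closed. Hence, $\m{F}_1=\m{I}-\m{A}$ satisfies Dissipativity on $\mathbb{R}^2$,
and $\g{\Gamma}$ is one of its trajectories.

Let $\m{F}_0=\m{0}$, $\m{x}_0=\m{0}$, and $C(\g{\chi})=\chi_1$. Then
$\m{x}(t)=\g{\Gamma}(t-s)$ for $t\ge s$, and the objective derivative is $-c$,
where $c=\cos\vartheta(T-s)>0$. By Theorems~\ref{main} and
\ref{properties}(c) and Lemma~\ref{lazy}, for almost every $s$, every costate
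satisfies
\begin{equation}\label{constantH}
\m{p}(t)\g{\Gamma}'(t-s)=c\quad\mbox{for almost every }t\in(s,T).
\end{equation}

Suppose that on some open subinterval of $(s,T)$, $\m{p}$ agrees almost
everywhere with a right continuous function $\m{q}$ of bounded variation. Then
$\m{q}(t)\g{\Gamma}'(t-s)=c$ throughout the subinterval. Let $t$ be a point
where $\m{q}$ is differentiable, let $r=t-s$, and let
$\m{n}=(-\sin\vartheta(r),\cos\vartheta(r))\tr$. As $h\to0$,
\[
0=[\m{q}(t+h)-\m{q}(t)]\g{\Gamma}'(r+h)+
[\m{q}(t)\m{n}+o(1)][\vartheta(r+h)-\vartheta(r)].
\]
Since $\vartheta$ is not differentiable at $r$, we must have
$\m{q}(t)\m{n}=0$. Hence, $\m{q}(t)=c\g{\Gamma}'(t-s)\tr$ almost everywhere,
and by right continuity, everywhere on the subinterval. This makes
$\g{\Gamma}'$, and therefore $\vartheta$, differentiable at some point, which
is a contradiction.

The costate thus has unbounded variation on every subinterval of $(s,T)$, even
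after modification on a null set. Only (\ref{constantH}) was used, so the same
is true for any notion of costate that gives the correct derivative and keeps
the Hamiltonian constant on the arc.

\section{Conclusions}
\label{conclusions}
For dissipative dynamics and a locally Lipschitz objective, the Hamiltonian
jump (\ref{general}) gives the switch point derivative for every initial state
and almost every choice of the switch points. No smoothness, continuity, or
piecewise structure of the dynamics is required. The same costate construction
gives the derivatives with respect to the initial state and the terminal time
almost everywhere, and it reduces to the classical costate for smooth dynamics.
Each term in the averages requires one forward and one backward integration per
arc, and these integrations serve all the switch points at once.

The result is an exact representation of the derivative, and not yet a
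practical algorithm. The parameters in (\ref{smooth}) decrease doubly
exponentially, and no rate of convergence in $N$ has been proved. We do not
know whether a geometric sequence of parameters would suffice.

\end{document}
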